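# Exact Excess Risk Bounds for Multiple Decision Making Through Soft Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that influence one another can be trained jointly by multiplying one surrogate function per decision. Hu, Wu, Zhang and Wu stated that this loss obeys the excess risk bound of a single classifier, however many decisions are involved. We show that the statement fails for the logistic surrogate, and we determine what replaces it. Suppose that the inputs of the classifiers form a controlled Markov chain, as they always do for two decisions. For every calibrated surrogate and every number $k$ of decisions, we give an excess risk bound and the exact error $\Delta_k$ that can survive perfect optimization. For every convex surrogate, we determine the entire optimal transform. The error $\Delta_k$ has order $\min\{1,k\Delta_2\}$. With arbitrary inputs, the worst case over convex surrogates has order $\min\{1,2^k\Delta_2\}$. We also identify the surrogates for which the original bound is correct, and give a modified objective whose bound covers fairness constraints.

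## 1 Introduction

Whether a small surrogate loss implies a small classification error is a basic question in machine learning. For one classifier it was settled by Bartlett, Jordan and McAuliffe [1]. Deployed systems, however, often contain several classifiers. For example, one model may admit applicants to a training program, and a second may later decide on their loans from employment records. Replacing the first model changes the population that the second one sees.

Hu et al. [3] describe such deployments as soft interventions and smooth the resulting error by a product of surrogate functions. Their Theorem 1 states that every classification-calibrated $\phi$ with $\phi(0)=1$ and $\inf\phi=0$ satisfies

$$\psi(R(h)-R^*)\le R_\phi(h)-R_\phi^*, \tag{1}$$

where $\psi$ is the single-classifier transform of [1]. They conclude that surrogate errors do not accumulate.

In this paper, we show that the errors do accumulate, and we compute by how much. An upstream decision should be valued by the better of its two consequences. The product surrogate values it by a certain mean of the two, and iterating this mean gives the exact worst case.

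**Related work.** The closest results concern dynamic treatment regimes, where each decision sees the full history. Laha et al. [6] show that many concave surrogates are inconsistent for two stages, and they bound the regret of a nonconcave family. They observe that the exponential surrogate replaces a maximum by a geometric mean, a precursor of our function $M$. Laha et al. [5] characterize Fisher consistency for nonnegative product surrogates. Our condition $\Delta_2=0$ is the loss-minimization counterpart of their convex hull condition, and we claim no novelty for this qualitative criterion under full histories. Liu et al. [7] prove by backward induction a linear bound for a hinge-based cascade loss, with a tight constant exponential in the number of stages. These regret bounds concern consistent surrogates with nested inputs. For a single fair classifier, Song et al. [10] study calibration of penalized surrogates, Lohaus et al. [8] show that relaxed constraints can fail, and [2, 4] develop smooth surrogates for the constraints.

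**Contributions.** We give a bound with an exact additive term for every calibrated surrogate, consistent or not (Theorem 1), and the optimal transform for every convex one (Theorem 2). We then drop all assumptions on the inputs and show that the accumulation becomes exponential, with matching bounds (Theorem 3). To our knowledge, these results are new. Theorem 4 says exactly when (1) holds, and Proposition 2 treats fairness constraints.

## 2 Preliminaries

Upper case letters denote variables and lower case letters their values. Decisions take values $\pm1$. Feature spaces are standard Borel, all functions are measurable, and $0\cdot\infty=0$.

### 2.1 Structural Causal Model

We work in a Markovian structural causal model with a binary protected attribute $S$ and decisions $Y_1,\dots,Y_k$ in topological order. Classifier $h_j$ reads attributes $Z_j$ that precede $Y_j$. Its deployment is the soft intervention setting $Y_j=d_j(Z_j)$, where $d_j=+1$ if $h_j\ge0$ and $d_j=-1$ otherwise.

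We write $\mathbb E_h$ for expectation after deployment, and $\mathbb E_y$ for expectation under the hard intervention $do(y_1,\dots,y_{k-1})$. As in [3], the label of the last decision follows the observational probability $\eta(z_k)=P(Y_k=+1\mid z_k)$. Put $e=\min\{\eta,1-\eta\}$. A *model* includes the choice of inputs.

### 2.2 Surrogate Functions

Throughout, $\phi:\mathbb R\to[0,\infty)$ satisfies $\phi(0)=1$ and $\inf\phi=0$. Define

$$C^\eta(\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha),\qquad H(\eta)=\inf_\alpha C^\eta(\alpha),\qquad H^-(\eta)=\inf_{\alpha(2\eta-1)\le0}C^\eta(\alpha).$$

We always assume that $\phi$ is calibrated, that is, $H^-(\eta)>H(\eta)$ for $\eta\ne1/2$. The transform $\psi$ is the closed convex envelope of $\gamma\mapsto(H^--H)(\frac{1+\gamma}2)$ on $[0,1]$. We use these facts from [1].

- $H$ and $H^-$ are continuous and symmetric about $1/2$. $H$ is concave, and $H^-$ is concave on each half of $[0,1]$.
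- $\psi$ is continuous, vanishes at $0$, and is positive elsewhere.
- If $\phi$ is convex, then $\phi'(0)$ exists and is negative, $H^-\equiv1$, and $\psi(\gamma)=1-H(\frac{1+\gamma}2)$.

Let $\mu=H(1/2)$ and $w=\inf_{\alpha\le0}\phi(\alpha)$. Calibration gives $0<w\le1$ and $\mu\ge w/2$. For convex $\phi$, we have $\mu=w=1$.

## 3 Bounding the Excess Risk of Multiple Decisions

For $h=(h_1,\dots,h_k)$, the error and the $\phi$-loss of the last decision [3, Eqs. (3), (7)] are

$$R(h)=\mathbb E_h\big[\eta\,\mathbb 1_{h_k<0}+(1-\eta)\mathbb 1_{h_k\ge0}\big],$$

$$R_\phi(h)=\sum_{y\in\{\pm1\}^{k-1}}\mathbb E_y\Big[C^{\eta(Z_k)}(h_k(Z_k))\prod_{j<k}\phi(-y_jh_j(Z_j))\Big].$$

Let $R^*$ and $R_\phi^*$ be their infima over all classifiers, and let $\mathcal E(h)=R_\phi(h)-R_\phi^*$. We only consider $h$ with $\mathcal E(h)<\infty$.

**Definition 1.** *The gap of a model is $\lim_{\varepsilon\downarrow0}\sup\{R(h)-R^*:\mathcal E(h)\le\varepsilon\}$.*

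Inequality (1) would force every gap to vanish. Consider a toy model with $k=3$, in which $h_1$ and $h_2$ have no inputs and $h_3$ reads $X\in\{0,1\}$, where

$$P(X=1\mid y_1,y_2)=\frac{2+y_1y_2}{4},\qquad \eta(1)=\tfrac12,\qquad\eta(0)=0.$$

**Proposition 1.** *For $\phi(\alpha)=\log_2(1+\exp(-\alpha))$, the toy model has classifiers with $R(h)-R^*=1/4$ and $\mathcal E(h)$ arbitrarily small.*

The proof in [3] takes the infima pointwise inside the expectation. Both conventions give the same infima in the toy model, so Theorem 1 and Corollary 1 of [3] fail under either. That proof writes the integrand as a product with one factor per classifier, which is impossible here.

### 3.1 Deriving the Gap

Our exact results use the following condition.

**Definition 2.** *The inputs are sufficient if, for each $j<k$, the law of $Z_{j+1}$ given $Z_1,\dots,Z_j$ under $do(y)$ depends only on $(Z_j,y_j)$.*

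This holds in every model with $k=2$, the size of the experiments in [3]. It also holds if each upstream input records the earlier inputs and decisions.

Define

$$M(a,b)=\frac1{2\mu}\inf_\alpha\{a\phi(-\alpha)+b\phi(\alpha)\},\qquad a,b\in[0,1].$$

This is the value the surrogate assigns to a choice between costs $a$ and $b$. For $r\in[0,1/2]$ and $k\ge2$, put

$$\Gamma_1(r)=\frac{H(r)}\mu,\qquad\Gamma_{m+1}(r)=M(\Gamma_m(r),1),\qquad
\Delta_k=\max_{0\le r\le1/2}\Big\{\tfrac12\Gamma_{k-1}(r)-r\Big\}. \tag{2}$$

### 3.2 Problem Formulation

For convex $\phi$, the search over all models and classifiers will reduce to a small program. A *chain of length $m$* is a vector $(t,\nu,b_1,\dots,b_{m-1})$ with $0\le2\nu\le t\le1$ and $b_i\in[0,1]$. It determines

$$u_1=t,\qquad v_1=tH(\nu/t),\qquad u_{i+1}=\frac{u_i+b_i}2,\qquad v_{i+1}=M(v_i,b_i),$$

with $v_1=0$ if $t=0$. As functions of the chain, $u_i$ is affine, $v_i$ is continuous and concave, and $0\le v_i\le u_i\le1$ (see Lemma 1).

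**Problem Formulation 1.** *Let $\chi_1=\psi$. For $m\ge2$ and $\delta\in[0,1]$, let*

$$\chi_m(\delta)=\min\ 2^{m-1}(u_m-v_m)\quad\text{s.t.}\quad t-\nu-r\ge\delta,\quad b_{m-1}\le\Gamma_{m-1}(r),$$

*over chains of length $m$ and $r\in[0,1/2]$. Let $\psi_k$ be the greatest convex function below $\chi_1,\dots,\chi_k$.*

Each $\chi_m(\delta)$ is the value of a feasible convex program in $m+2$ variables. The function $\psi_k$ is nonnegative and nondecreasing, with $\psi_k(0)=0$ and $\psi_1=\psi$.

### 3.3 Excess Risk Bound

Complete proofs are in the supplementary material.

**Theorem 1.** *Let $k\ge2$ and let the inputs be sufficient. For every $h$ there are $x_1,\dots,x_k\in[0,1]$ with*

$$R(h)\le\tfrac12\Gamma_{k-1}(R^*)+\sum_{j=1}^kx_j,\qquad\sum_{j=1}^kw^{j-1}(2\mu)^{k-j}\psi(x_j)\le\mathcal E(h).$$

*For each $r\in[0,1/2]$, some finite model with sufficient inputs has $R^*=r$ and gap $\frac12\Gamma_{k-1}(r)-r$. Hence the largest gap is exactly $\Delta_k$.*

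**Theorem 2.** *Let $\phi$ be convex and $k\ge2$. With sufficient inputs, every $h$ satisfies*

$$\psi_k(R(h)-R^*)\le R_\phi(h)-R_\phi^*.$$

*The bound is optimal at every $\delta\in[0,1]$: the infimum of $\mathcal E(h)$ over such models and classifiers with $R(h)-R^*\ge\delta$ equals $\psi_k(\delta)$. Moreover, $\psi_k(\delta)=0$ if and only if $\delta\le\Delta_k$.*

*Proof Sketch.* Theorem 1 compares two backward recursions, one using the minimum and one using $M$. For Theorem 2, we show that any model and classifier can be replaced by a chain with no smaller error and no larger loss or excess loss. Conversely, finite models realize every chain. □

Formula (2) shows that the error grows linearly in $k$ until it saturates.

**Corollary 1.** *For $k\ge2$,*

$$\frac{1-(1-\Delta_2)^{k-1}}4\le\Delta_k\le\min\Big\{\frac12,(k-1)\Delta_2\Big\},\qquad\frac12-\Delta_k\le\frac12(1+\Delta_2)^{1-\lfloor k/2\rfloor}.$$

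Without sufficient inputs, the growth can be exponential.

**Theorem 3.** *Let $\phi$ be convex and $k\ge2$. In every model, with arbitrary inputs, the gap is at most $1/2$ and*

$$R(h)-R^*\le R_\phi(h)-R_\phi^*+2^{k+1}\Delta_2.$$

*Conversely, let $\phi(\alpha)=(1-\rho)(1-\alpha)_++\rho(1-\alpha)_+^2$ with $0<\rho\le1$. Then $0<\Delta_2\le\rho/2$, and for every $k\ge3$ some model has gap at least $\frac14\min\{1,2^{k-3}\Delta_2\}$.*

**Theorem 4.** *Fix $k\ge2$ and allow arbitrary inputs. All gaps vanish if and only if $\Delta_2=0$. In that case*

$$w^k(R(h)-R^*)\le R_\phi(h)-R_\phi^*,$$

*and $w^k$ is the best constant. Inequality (1) holds in all models if and only if $\Delta_2=0$ and $w=1$. A convex $\phi$ satisfies these conditions if and only if $\phi(\alpha)=1-c\alpha$ on $[-1/c,1/c]$ for some $c>0$.*

*Proof Sketch.* The loss is multilinear in the vectors $(\phi(-h_j),\phi(h_j))$. Both upper bounds split each vector into a part that follows the deployed decision and a remainder that cannot beat the optimum. □

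A nonnegative $\phi$ of the last form has a kink at $1/c$. Thus no differentiable convex surrogate satisfies (1).

### 3.4 Fairness Constraints

The results above are unconstrained, as is (1). Constraints can be covered by changing the objective. We use the familiar idea of bounding an indicator by a function that becomes exact under rescaling; compare [2, 4, 9].

Consider $l$ decisions. Let $R_k(h)$ be the error of decision $k$, and let

$$T_k(h)=P(Y_k=+1\mid do(s^+,h))-P(Y_k=+1\mid do(s^-,h))$$

be its total effect. Put $\sigma(\alpha)=1/(1+\exp(-\alpha))$. Let $\tilde R_k,\tilde T_k$ be the same quantities when each $Y_j$ is drawn to be $+1$ with probability $\sigma(h_j(Z_j))$. Under this randomized intervention, let $U_k$ be the expectation of $\sum_{j\le k}2\sigma(h_j)\sigma(-h_j)$. Let $U_k^\pm$ be the same expectation with $do(s^\pm)$ added.

**Problem Formulation 2.** *For a class $\mathcal H$ of classifier tuples closed under positive scaling, solve*

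$$J^*=\inf_{h\in\mathcal H}J(h),\quad J=\sum_{k=1}^l(\tilde R_k+U_k),\qquad\text{s.t.}\quad|\tilde T_k|+U_k^++U_k^-\le\tau_k\ \ \forall k.$$

**Proposition 2.** *Let $\mathcal F$ consist of the $f\in\mathcal H$ that satisfy $|T_k(f)|<\tau_k$ for all $k$ and whose scores are almost surely nonzero under every $do(s,y)$. In every model, each feasible $h$ satisfies $|T_k(h)|\le\tau_k$ for all $k$, and*

$$\sum_kR_k(h)-\inf_{f\in\mathcal F}\sum_kR_k(f)\le J(h)-J^*.$$

## 4 Examples

Suppose that $\phi$ is convex, $\psi(x)\ge cx^2$, and the inputs are sufficient. Theorem 1 and the Cauchy–Schwarz inequality give

$$R(h)-R^*\le\Delta_k+\sqrt{2\mathcal E(h)/c}.$$

Table 1 evaluates these quantities.

Table 1: Common surrogates ($H_2$ is the binary entropy in bits).

| Surrogate | $M(a,b)$ | $\Delta_2$ | $\lim_k\Delta_k$ | $c$ |
|---|---|---|---|---|
| Hinge | $\min\{a,b\}$ | $0$ | $0$ | $1$ |
| Square | $2ab/(a+b)$ | $1/8$ | $1/2$ | $1$ |
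| Logistic | $\frac{a+b}2H_2(\frac a{a+b})$ | $\frac12\log_2\frac54\approx0.161$ | $1/2$ | $1/(2\ln2)$ |
| Exponential | $\sqrt{ab}$ | $\frac{\sqrt2-1}2\approx0.207$ | $1/2$ | $1/2$ |

For the exponential surrogate, $\Gamma_m(r)=(4r(1-r))^{2^{-m}}$. With ten decisions, training can therefore converge to an error above $49\%$ although $0.1\%$ is attainable.

## 5 Conclusions and Future Work

We replaced the excess risk bound of [3] by sharp bounds that record how surrogate errors accumulate. With sufficient inputs, the largest gap is determined for every calibrated surrogate, and the whole transform for every convex one.

For arbitrary inputs, Theorem 3 is optimal in order over the class of convex surrogates. For an individual convex surrogate, our results place the largest gap between $\Delta_k$ and $\min\{1/2,2^{k+1}\Delta_2\}$, and its exact value for $k\ge3$ remains open. All our bounds concern population losses and do not address the cost of optimization.

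## Broader Impact

These results can help auditors judge what a small training loss certifies about a system of decisions. They describe worst cases, and a particular system may do much better.

---

# Supplementary Material

## 1 Proof of Proposition 1

Put $a(\alpha)=\phi(-\alpha)+\phi(\alpha)$ and $b(\alpha)=\phi(-\alpha)-\phi(\alpha)$. With $x=\alpha/2$ and $f(x)=\ln(2\cosh x)$, we have $a=2f(x)/\ln2$ and $b=2x/\ln2$.

For $0<x\le1$, we have $x\coth x\le4/3<2\ln2\le2f(x)$. For $x\ge1$, we have $x\coth x\le2x\le2f(x)$. So $(f^2)'=2f\tanh x\ge x$ for $x\ge0$. Integrating and using symmetry gives $a^2\ge4+b^2/2$.

Write $a_j=a(h_j)$ and $b_j=b(h_j)$. By Cauchy–Schwarz, $a_1a_2\ge4+|b_1b_2|/2$. Hence

$$R_\phi(h)=\tfrac12\big(a_1a_2+\tfrac12b_1b_2\big)C^{1/2}(h_3(1))+\tfrac12\big(a_1a_2-\tfrac12b_1b_2\big)C^0(h_3(0))\ge2+0.$$

Take $h_1=h_2=h_3(1)=0$ and let $h_3(0)\to-\infty$. Then $R_\phi(h)\to2$ and $R(h)=3/8$. Choosing $y_1\ne y_2$ gives $R^*=1/8$. The lower bounds $2$ and $1/8$ come from the term $X=1$ alone, so they also hold for pointwise infima. □

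## 2 Proof of Theorem 1

**Lemma 1.**

1. *$M$ is continuous, concave, symmetric and nondecreasing, and $\min\{a,b\}\le M(a,b)\le(a+b)/2$. Each $\Gamma_m$ is continuous, concave and nondecreasing, and maps $[0,1/2]$ onto $[0,1]$. Also $\Gamma_m(r)\ge2r$.*
2. *For each $\varepsilon>0$, a finite set of scores attains the infima defining $M$ and $H$ within $\varepsilon$, uniformly in their arguments.*
3. *If $\alpha\ge0$, then $\dfrac{a\phi(-\alpha)+b\phi(\alpha)}{2\mu}-M(a,b)\ge\dfrac1\mu\psi\Big(\dfrac{(a-b)_+}2\Big)$.*

*Proof.* $M$ is an infimum of nondecreasing linear functions, and

$$M(a,b)=\frac{a+b}2\,\Gamma_1\Big(\frac{\min\{a,b\}}{a+b}\Big). \tag{3}$$

Concavity and symmetry of $H$, with $H(0)=0$, give $2r\le\Gamma_1(r)\le1$. Part 1 follows.

Each score is strictly within $\varepsilon$ of the infimum on an open set of arguments. Compactness gives Part 2.

Part 3 is trivial if $a\le b$. Otherwise $\alpha$ is allowed in the infimum defining $H^-(b/(a+b))$, so the left side is at least $\frac{a+b}{2\mu}\psi(\frac{a-b}{a+b})$. Now use $\lambda\psi(x)\ge\psi(\lambda x)$ with $\lambda=(a+b)/2\le1$. □

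### 2.1 Backward Recursions

Assume sufficient inputs. For a function $f_{j+1}$ of $Z_{j+1}$, write $f_j(z,y)$ for its expectation given $Z_j=z$ and decision $y$.

At stage $k$, let $L_k$ be the conditional error of $h_k$, and let $r_k=e$, $V_k=\Gamma_1(e)$ and $W_k=C^\eta(h_k)/\mu$. For $j<k$, let

$$L_j(z)=L_j(z,d_j(z)),\qquad r_j(z)=\min_yr_j(z,y),$$

$$V_j(z)=M(V_j(z,+),V_j(z,-)),\qquad W_j(z)=\frac1{2\mu}\sum_y\phi(-yh_j(z))W_j(z,y).$$

The definition of $\psi$ gives

$$\mu(W_k-V_k)\ge\psi(L_k-e). \tag{4}$$

**Lemma 2.**

1. *$W_j\ge V_j$. For each $\varepsilon>0$, some $h_j,\dots,h_k$ give $W_j\le V_j+\varepsilon$ everywhere.*
2. *$R(h)=\mathbb EL_1$, $R^*=\mathbb Er_1$, and $\mathcal E(h)=\mu(2\mu)^{k-1}\mathbb E[W_1-V_1]$.*
3. *For $j<k$, $V_j(z,y)\le\Gamma_{k-j}(r_j(z,y))$.*

*Proof.* Both claims of Part 1 follow by backward induction. For the second, use Lemma 1 to choose $h_j$ with finite range that attains $V_j$ within $\varepsilon/2$. Its weights are bounded, so the later classifiers can be chosen to add at most $\varepsilon/2$.

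Iterated conditioning gives $R(h)=\mathbb EL_1$ and $R_\phi(h)=\mu(2\mu)^{k-1}\mathbb EW_1$. Also $L_j\ge r_j$, with equality when minimizing decisions are used throughout. Together with Part 1, this proves Part 2.

For Part 3, suppose $V_{j+1}\le\Gamma_{k-j}(r_{j+1})$, which holds when $j+1=k$. Jensen's inequality gives the claim at $j$. Apply it to the decision minimizing $r_j(z,y)$, and bound the other argument of $M$ by $1$. This gives $V_j\le\Gamma_{k-j+1}(r_j)$, and the induction continues. □

We call the scores of Part 1 *near-optimal*.

### 2.2 Upper Bound

At a state $z$ of stage $j<k$, write $d=d_j(z)$, $a=V_j(z,d)$ and $b=V_j(z,-d)$. Put $\xi_j=(a-b)_+/2$ for $j<k$, and $\xi_k=L_k-e$. Let $x_j=\mathbb E_h\xi_j$.

The deployed decision has weight $\phi(-|h_j(z)|)\ge w$. Since $W_j(z,-d)\ge b$, Lemma 1 gives

$$W_j(z)-V_j(z)\ge\frac w{2\mu}\big(W_j(z,d)-V_j(z,d)\big)+\frac{\psi(\xi_j)}\mu.$$

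Take $\mathbb E_h$ and iterate, ending with (4). Jensen's inequality and Lemma 2 give the second inequality of the theorem.

Let $X_j(z)$ be the expectation of $\sum_{i\ge j}\xi_i$ when $h$ is deployed from $Z_j=z$. We claim $L_j\le V_j/2+X_j$. At stage $k$ this follows from $2e\le V_k$. If it holds at $j+1$, then

$$L_j\le\frac a2+X_j-\xi_j=\frac{\min\{a,b\}}2+X_j\le\frac{V_j}2+X_j.$$

At $j=1$, Lemma 2 gives $\min\{a,b\}\le\Gamma_{k-1}(r_1)$. Thus $L_1\le\Gamma_{k-1}(r_1)/2+X_1$, and Jensen's inequality gives the first inequality.

### 2.3 Sharpness

Any finite controlled Markov chain arises from a causal model: let $Z_{j+1}$ have parents $Z_j,Y_j$, let the historical upstream decisions be fair coins, and draw $Y_k$ according to $\eta(Z_k)$.

Define an *$m$-ladder with noise $r$* recursively. A $1$-ladder is a last-stage state with $\eta=r$. In an $(m+1)$-ladder, decision $+$ leads to an $m$-ladder with noise $r$, and decision $-$ leads to a state whose continuations all end at $\eta=1/2$. An $m$-ladder has optimal error $r$ and value $V=\Gamma_m(r)$.

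Put $v=\Gamma_{k-1}(r)$. Let the first decision $-$ lead to a $(k-1)$-ladder with noise $r$. Let $+$ lead, whatever the later decisions, to $\eta=1/2$ with probability $v$ and to $\eta=0$ otherwise. Both decisions have value $v$, and $R^*=\min\{r,v/2\}=r$.

Choose $h_1\ge0$ nearly minimizing the even function $\phi(\alpha)+\phi(-\alpha)$, followed by near-optimal scores. Then $\mathcal E(h)$ is arbitrarily small and $R(h)\ge v/2$. Since $\mathcal E\to0$ forces every $x_j\to0$, the upper bound shows that the gap equals $v/2-r$. □

### 2.4 Proof of Corollary 1

The function $f(r)=\Gamma_1(r)-2r$ is concave, vanishes at $0$ and $1/2$, and has maximum $2\Delta_2$. Hence $f(1/4)\ge\Delta_2$ and $f(1/3)\ge2\Delta_2/3$. By (3),

$$g(v):=M(v,1)=v+\frac{1+v}2f\Big(\frac v{1+v}\Big).$$

Thus $v\le g(v)\le v+2\Delta_2$. With $\Gamma_{k-1}\le1$, this proves the upper bound on $\Delta_k$.

Also $g(1/2)\ge(1+\Delta_2)/2$, so concavity gives

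$$g(v)\ge(1+\Delta_2)v\ \text{ on }[0,\tfrac12],\qquad1-g(v)\le(1-\Delta_2)(1-v)\ \text{ on }[\tfrac12,1].$$

Starting from $r=1/4$ gives $1-\Gamma_{k-1}(1/4)\le(1-\Delta_2)^{k-1}/2$, which proves the lower bound.

Finally, take $n=\lfloor k/2\rfloor-1$ and $r=(1+\Delta_2)^{-n}/4$. From $\Gamma_1(r)\ge2r$, applying $g$ a total of $n$ times reaches at least $1/2$. Another $n$ applications reach at least $1-(1-\Delta_2)^n/2$. As $2n\le k-2$,

$$\Delta_k\ge\tfrac12-\tfrac14(1-\Delta_2)^n-r\ge\tfrac12-\tfrac12(1+\Delta_2)^{-n}.\qquad\square$$

## 3 Proof of Theorem 2

Here $\mu=w=1$. Since $H^-\equiv1$,

$$a\phi(-\alpha)+b\phi(\alpha)\ge a+b\qquad(\alpha\ge0,\ a\ge b\ge0). \tag{5}$$

### 3.1 Reduction to Chains

Let $\mathcal D_m$ be the set of triples $(L,W,E)\in\mathbb R^3$ for which some chain of length $m$ satisfies

$$t-\nu\ge L,\qquad u_m\le W,\qquad u_m-v_m\le E.$$

Chains form a compact convex set, $u_m$ is affine, and $v_m$ is continuous and concave. Therefore $\mathcal D_m$ is closed and convex.

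**Lemma 3.** *Wherever $W_j$ is finite, $(L_j,W_j,W_j-V_j)\in\mathcal D_{k-j+1}$.*

*Proof.* At stage $k$, if $L_k=e$, take $(t,\nu)=(2e,e)$. Then $u_1=v_1=2e\le W_k$. Otherwise $L_k=1-e$ and $W_k\ge1$, and we take $(t,\nu)=(1,e)$.

Now let $j<k$. Use $d,a,b$ as in Section 2.2 above, and put

$$A=W_j(z,d),\qquad(\lambda_1,\lambda_2)=\tfrac12\big(\phi(-|h_j(z)|),\ \phi(|h_j(z)|)\big).$$

Since $\lambda_1\ge1/2$, $A$ is finite. A closed convex set contains the mean of any integrable random vector lying in it. So the induction hypothesis gives a chain of length $k-j$, with final values $u,v$, such that

$$t-\nu\ge L_j(z),\qquad u\le A,\qquad u-v\le A-a.$$

Append $b'=\min\{b,v\}$ to this chain. Since $b'\le v\le u$, (5) gives

$$W_j(z)\ge\lambda_1A+\lambda_2b\ge\lambda_1u+\lambda_2b'\ge\frac{u+b'}2. \tag{6}$$

It remains to bound the excess of the new chain. Put $\Psi(x,y)=(x+y)/2-M(x,y)$. That excess is $(u-v)/2+\Psi(v,b')$, whereas

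$$W_j(z)-V_j(z)\ge\frac{u-v}2+\big[\lambda_1a+\lambda_2b-M(a,b)\big]. \tag{7}$$

We consider three cases.

*Case 1: $v\le b$.* Then $\Psi(v,b')=\Psi(v,v)=0$, and the bracket in (7) is nonnegative.

*Case 2: $b<v\le a$.* Here $b'=b$. By (5), the bracket is at least $\Psi(a,b)$. The function $\Psi(\cdot,b)$ is convex, nonnegative and zero at $b$, so $\Psi(a,b)\ge\Psi(v,b)$.

*Case 3: $v>\max\{a,b\}$.* Here $b'=b$ and $V_j(z)=M(a,b)\le M(v,b)$. Subtracting this from (6) gives the required bound. □

### 3.2 Upper Bound

With $m=k-j+1$, we show by backward induction that

$$2^{m-1}(W_j-V_j)\ge\psi_m(L_j-r_j). \tag{8}$$

At stage $k$ this is (4). Let $j<k$, and assume $W_j(z)<\infty$.

Suppose first that $r_j(z)=r_j(z,d)$. We have $W_j(z)-V_j(z)\ge(A-a)/2$. The induction hypothesis, Jensen's inequality and $\psi_{m-1}\ge\psi_m$ give (8).

Otherwise $r_j(z)=r_j(z,-d)$. By Lemma 2, the chain built in Lemma 3 has last entry $b'\le b\le\Gamma_{m-1}(r_j(z))$. With $r=r_j(z)$, it is feasible for $\chi_m(L_j-r_j)$. Hence the left side of (8) is at least $\chi_m(L_j-r_j)\ge\psi_m(L_j-r_j)$.

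Taking expectations at $j=1$ and applying Jensen's inequality proves the bound.

### 3.3 Sharpness

Let $\psi^\circ(\delta)$ be the infimum in the theorem. We have shown $\psi^\circ\ge\psi_k$. Mixing two models, with the component recorded in every input, averages $R$, $R^*$ and $\mathcal E$. So $\psi^\circ$ is convex, and it suffices to prove $\psi^\circ\le\chi_m$ for each $m\le k$.

We first use exactly $m$ decisions. For $m=1$, take $\eta=(1-\delta)/2$ and score $0$.

For $m\ge2$, fix a feasible chain and $r$. Begin with a random last-stage state. With probability $t$ it has $\eta=\nu/t$ and score $0$. Otherwise it has $\eta=0$ and a near-optimal score. Its mean error is at least $t-\nu$, its mean $V$ is $v_1$, and its mean $W$ is arbitrarily close to $u_1$.

For $i=1,\dots,m-1$, prepend a state with score $0$. Decision $+$ leads to the construction so far. Decision $-$ leads to an $i$-ladder of value $b_i$ with near-optimal scores. The new state has the same error and value $v_{i+1}$, and its $W$ is arbitrarily close to $u_{i+1}$.

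Because $b_{m-1}\le\Gamma_{m-1}(r)$, the last ladder can be given noise at most $r$. Thus $R-R^*\ge t-\nu-r\ge\delta$, while $\mathcal E$ is arbitrarily close to $2^{m-1}(u_m-v_m)$.

To add a decision, prepend a state with score $0$ leading to two copies of the model. Use the old scores after $+$ and near-optimal scores after $-$. This preserves $R$ and $R^*$, and changes $\mathcal E$ by an arbitrarily small amount. Repeating it reaches $k$ decisions, so $\psi^\circ=\psi_k$.

The description of the zeros of $\psi_k$ now follows from Theorem 1, whose bound is uniform over models. □

## 4 Proof of Theorem 3

Put $n=k-1$ and $p(\alpha)=\frac12(\phi(-\alpha),\phi(\alpha))$. A *weight rule* $x_j$ maps $z_j$ to $(x_j^+,x_j^-)\in[0,\infty)^2$. Define the multilinear functional

$$F(x_1,\dots,x_n)=\sum_y\mathbb E_y\Big[H(\eta(Z_k))\prod_{j\le n}x_j^{y_j}(Z_j)\Big].$$

Let $F^*=2^{-n}R_\phi^*$. Taking all scores zero shows $F^*\le1$.

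### 4.1 Upper Bound

Fix $h$, and put $x_j=p(h_j)$ and $\xi=R(h)-\mathbb E_he$. Call a weight rule *valid* if it dominates $p(h_j')$ coordinatewise for some classifier $h_j'$.

*Step 1: comparison with the optimum.* Let $x'_1,\dots,x'_n$ be valid. Suppose that they are all bounded, or that each is at most a constant multiple of $x_j$. Then

$$F(x')\ge F^*. \tag{9}$$

In the first case, choose a last classifier that attains $H$ uniformly within $\varepsilon$, and let $\varepsilon\to0$. In the second case, use pointwise the better of that classifier and $h_k$. Dominated convergence applies because $R_\phi(h)<\infty$.

Each deployed decision has $\phi$-weight at least $1$. So (4) and Jensen's inequality give

$$\mathcal E(h)\ge2^n(F(x)-F^*)+\psi(\xi). \tag{10}$$

By (9), $\psi(\xi)\le\mathcal E(h)$. As $R(h)\le1/2+\xi$, the gap is at most $1/2$.

The remaining claim is trivial if $2^{k+1}\Delta_2\ge1$. Otherwise fix $D>\Delta_2$ with $2^{k+1}D<1$.

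*Step 2: a test for validity.* A rule is valid if, at each input, its coordinates are at least $D$ and their sum is at least $1+2D$.

To see this, let $K$ be the set of vectors dominating some $p(\alpha)$. It is convex and upward closed. For a probability vector $q$ and $a,b\in[0,1]$, (3) gives

$$a(q_1+\Delta_2)+b(q_2+\Delta_2)\ge\min\{a,b\}+(a+b)\Delta_2\ge M(a,b).$$

By separation, $q+(\Delta_2,\Delta_2)$ lies in the closure of $K$. So $q+(D,D)$ strictly dominates some $p(\alpha)$. By compactness, finitely many $\alpha$ serve all $q$, which makes the choice measurable. Every vector passing the test dominates some $q+(D,D)$.

*Step 3: splitting the weights.* Put $\lambda=2(1+2D)$. At each input, list the deployed decision first, so that $x_j=(a,b)$ with $a\ge1/2$ and $a+b\ge1$. Set

$$\kappa_j=\begin{cases}x_j,&b\le D,\\(1+D,D),&b>D,\end{cases}\qquad\kappa_j'=\lambda x_j-\kappa_j.$$

Where $b\le D$, both vectors dominate $x_j$. Where $b>D$, both pass the test of Step 2. So both rules are valid and at most $\lambda x_j$. Moreover, $\kappa_j$ gives the deployed decision weight at least $1-D$.

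Let $F_j=F(\kappa_1,\dots,\kappa_j,x_{j+1},\dots,x_n)$. Linearity in argument $j$ and (9) give $\lambda F_{j-1}\ge F_j+F^*$. Hence

$$F_j-F^*\le\lambda(F_{j-1}-F^*)+4D.$$

Put $\gamma=(1+2D)^n$. Iterating and using (10),

$$F_n-F^*\le\gamma(\mathcal E(h)-\psi(\xi))+4D(2^n\gamma-1). \tag{11}$$

*Step 4: returning to the error.* Since $2e\le H(\eta)\le\min\{1,2e+2D\}$, we have

$$F_n\ge2\mathbb E_he-nD,\qquad F^*\le2R^*+2D+\gamma-1.$$

The first inequality uses $(1-D)^n\ge1-nD$. For the second, take any deterministic rules, add $(D,D)$ to their indicator vectors, and apply (9). The added terms have total mass $\gamma-1$. Then minimize over the rules.

As $2nD\le1/4$, we have $\gamma\le\exp(2nD)\le1+2.4nD\le1.3$. Substituting in (11),

$$\mathbb E_he-R^*\le\mathcal E(h)-\psi(\xi)+D(2.6\cdot2^n+1.7n-1).$$

Also $\psi(\xi)=1-H(\frac{1-\xi}2)\ge\xi-2D$. Therefore

$$R(h)-R^*\le\mathcal E(h)+D(2.6\cdot2^n+1.7n+1)\le\mathcal E(h)+2^{n+2}D.$$

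Let $D\downarrow\Delta_2$.

### 4.2 Lower Bound

For the stated $\phi$, we have $H(r)\le r\phi(-1)=2(1+\rho)r$, so $\Delta_2\le\rho/2$.

Write $p(\alpha)=a\cdot(\frac{1+u}2,\frac{1-u}2)$ and $\theta=\rho/4$. For $|\alpha|\le1$, we have $a=1+\rho\alpha^2$ and $|u|\le2|\alpha|$. For $|\alpha|>1$, we have $a\ge1+\rho$. In both cases $a\ge1+\theta u^2$.

Give the upstream classifiers no inputs. Let $Z_k\in\{0,1\}$, with $\eta(1)=1/2$ and $\eta(0)=0$. Let $Z_k=1$ with probability $1$ if all upstream decisions agree, and with probability $c=1/(1+\theta2^{n-1})$ otherwise. With $Q=\sum_ju_j^2$, the AM–GM inequality gives

$$\begin{aligned}
F&=\prod_ja_j\Big[c+\frac{\theta c}2\Big(\prod_j(1+u_j)+\prod_j(1-u_j)\Big)\Big]\\
&\ge c\prod_ja_j+\theta c\prod_j\sqrt{1-u_j^2}\\
&\ge c(1+\theta Q)+\theta c(1-Q)=c(1+\theta).
\end{aligned}$$

Equality holds when all upstream scores are zero. With a near-optimal last classifier, these scores have arbitrarily small $\mathcal E$ and error $1/2$. Since $n\ge2$, we have $R^*=c/2$. So the gap is at least

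$$\frac{1-c}2\ge\frac14\min\{1,\theta2^{n-1}\}\ge\frac14\min\{1,2^{k-3}\Delta_2\}.$$

As $c<1$, the gap is positive, and the upper bound forces $\Delta_2>0$. □

## 5 Proof of Theorem 4

If $\Delta_2>0$, then Theorem 1 and Corollary 1 give a positive gap, and (1) fails. Assume $\Delta_2=0$, that is, $H(\eta)=2\mu\min\{\eta,1-\eta\}$.

Choose $\alpha_i$ with

$$C^{3/4}(\alpha_i)=\tfrac14\big(\phi(\alpha_i)+\phi(-\alpha_i)\big)+\tfrac12\phi(\alpha_i)\to\frac\mu2.$$

Since $\phi(\alpha)+\phi(-\alpha)\ge2\mu$ for all $\alpha$,

$$(\phi(-\alpha_i),\phi(\alpha_i))\to(2\mu,0). \tag{12}$$

Thus $\alpha_i>0$ eventually, and $w\le2\mu$. Using the scores $\alpha_id_j$ for arbitrary deterministic rules $d_j$ shows $R_\phi^*\le(2\mu)^kR^*$.

The loss is multilinear, with nonnegative coefficients, in all $k$ vectors $(\phi(-h_j),\phi(h_j))$. Each vector dominates $w\mathbf 1_{d_j}+(2\mu-w)q_j$, where $\mathbf 1_{d_j}$ indicates the deployed decision and $q_j(z_j)$ is a probability vector.

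Expand the product. Up to its coefficient, each term is the error of a tuple of randomized rules. Such a tuple is a mixture of deterministic tuples, obtained from independent uniform thresholds, so its error is at least $R^*$. Hence

$$R_\phi(h)\ge w^kR(h)+\big((2\mu)^k-w^k\big)R^*\ge w^k(R(h)-R^*)+R_\phi^*.$$

For sharpness, let $\eta\equiv0$, and let each input record whether all earlier decisions were $+$. Then $R^*=R_\phi^*=0$ by Lemma 2. Along the all-$+$ path use a score $\alpha\ge0$ with $\phi(-\alpha)$ close to $w$, and elsewhere use near-optimal scores. Then $R=1$, and $\mathcal E$ is arbitrarily close to $w^k$.

The function $(H^--H)(\frac{1+\gamma}2)$ is now concave, with endpoint values $0$ and $w$. Its convex envelope is $\psi(\gamma)=w\gamma$. So (1) holds in all models exactly when $w\le w^k$, that is, when $w=1$.

Finally, let $\phi$ be convex, with $c=-\phi'(0)$, so that $\phi(\alpha)\ge1-c\alpha$. If $\Delta_2=0$, then (12) forces $\alpha_i\to1/c$. Hence $\phi(1/c)=0$ and $\phi(-1/c)=2$, and convexity gives $\phi(\alpha)=1-c\alpha$ between these points. Conversely, for such a $\phi$, the score $-1/c$ shows $H(r)\le2r$, so $\Delta_2=0$. □

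## 6 Proof of Proposition 2

Run the randomized and deterministic deployments with the same exogenous variables. They agree until a random decision first differs from the sign of its score. At stage $j$, a random decision differs from that sign with conditional probability $\sigma(-|h_j|)\le2\sigma(h_j)\sigma(-h_j)$. A union bound gives

$$|R_k-\tilde R_k|\le U_k,\qquad|T_k-\tilde T_k|\le U_k^++U_k^-.$$

So every feasible $h$ satisfies $|T_k(h)|\le\tau_k$ and $\sum_kR_k(h)\le J(h)$.

Let $f\in\mathcal F$ and $c\to\infty$. Scaling by $c$ does not change $R_k(f)$ or $T_k(f)$. Every law of the inputs that occurs above is dominated by the finite sum of their laws under $do(s,y)$. Dominated convergence therefore gives $U_k(cf)\to0$ and $U_k^\pm(cf)\to0$.

Thus $cf$ is eventually feasible, and $J(cf)\to\sum_kR_k(f)$. It follows that $J^*\le\inf_{f\in\mathcal F}\sum_kR_k(f)$, which proves the bound. □
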